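# Recourse Data Identify the Dose-Response Curve as a Ratio of Two Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchese, Berrevoets, Martin and Verboven showed that recourse explanations identify a conditional dose-response curve, even at doses that are never assigned. They treat the thresholds revealed by failed units as a truncated sample and undo the selection by inverse weighting. We prove identification without weighting. The dose a unit would receive after following its recourse is the maximum of its assigned dose and its threshold. These two variables are conditionally independent, so the dose-response curve is a ratio of two observable distribution functions. The argument uses no densities, integrals or normalizing constant, and it needs recourse positivity only at or below the lower end of the assigned doses. It is an instance of the reduced-sample idea from survival analysis. One further line, which is classical, recovers the integral formulas in the original statement.

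## 1 Introduction

A recourse tells a unit that failed what change would have made it succeed. Marchese et al. [1, Proposition 1] prove that, in a threshold model, such data identify the dose-response curve of the treatment-sensitive units under a one-sided positivity condition. They then deduce the curve of the whole population.

**Existing arguments select the failures and then correct for the selection.** The proof in [1] factorizes a joint density within the sensitive stratum, integrates out the dose, inverts a selection kernel and normalizes. The shortest version of this route that we know is inverse probability weighting [2, 3]. It conditions on the threshold and cancels the selection probability against its reciprocal inside an integral.

**Keeping the successes leaves nothing to correct.** Fix a dose $t$ and take any unit that received at most $t$. If the unit succeeded, it would also succeed at $t$. If it failed, its recourse says whether $t$ would have been enough. Its outcome at $t$ is therefore known in both cases. Given the covariates, these units are representative of the population, so their success rate at $t$ is the quantity we want.

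**Contributions.**

*Identification without weights.* We turn this observation into a proof whose main step is $P(A\cap A')=P(A)P(A')$ for one pair of independent events. It yields the population curve first. The stratum proportions and the sensitive curve then follow by arithmetic.

*The full statement.* We prove every assertion of [1, Proposition 1], as well as the population formula [1, Eq. (14)]. Doses and thresholds may have arbitrary laws, including atoms and ties. No result of [1] or of truncation theory is used.

## 2 The Threshold Model with Recourse: Problem Formulation

**Structural causal model.** The setting is that of [1]. The covariates $\mathbf X$, the dose $T\in\mathcal T=[T_{\min},T_{\max}]$, the latent boundary $B$ and the outcome $Y$ satisfy

$$\mathbf X=f_X(U_X),\qquad T=f_T(\mathbf X,U_T),\qquad B=g(\mathbf X,U_Y),\qquad Y=\mathbf 1\{B\le T\},\tag{1}$$

with $U_X,U_T,U_Y$ independent. The potential outcome at dose $t$ is $Y(t)=\mathbf 1\{B\le t\}$.

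Until Section 4 we fix a covariate value $\mathbf x_0$ and write $P$ for probability given $\mathbf X=\mathbf x_0$. Under $P$, the variables $T=f_T(\mathbf x_0,U_T)$ and $B=g(\mathbf x_0,U_Y)$ are independent.

**Counterfactual recourse.** We observe $(\mathbf X,T,Y)$ for all units. When $Y=0$ we also observe a shift $(\boldsymbol\delta_x,\delta_t)$ of covariates and dose that keeps the dose in $\mathcal T$ and would have produced success. The treatment-preferential cost and the faithfulness assumption of [1] enter as follows.

- **(P) Treatment preference.** If changing the dose alone can produce success, then $\boldsymbol\delta_x=\mathbf 0$.
- **(F) Faithfulness.** If $\boldsymbol\delta_x=\mathbf 0$, then $T+\delta_t=B$.

A failed unit can succeed through its dose alone exactly when $B\le T_{\max}$. By (P), the two observable types of recourse are therefore

$$\begin{aligned}\mathrm{TR}&:=\{Y=0,\ \boldsymbol\delta_x=\mathbf 0\}=\{T<B\le T_{\max}\},\\ \mathrm{CR}&:=\{Y=0,\ \boldsymbol\delta_x\ne\mathbf 0\}=\{B>T_{\max}\}.\end{aligned}\tag{2}$$

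**Goal.** The conditional average dose response (CADR) at $\mathbf x_0$ is

$$\mu(t)=P(Y(t)=1)=P(B\le t).$$

The always-, sensitive and never-responders are the strata $\mathrm{AR}=\{B\le T_{\min}\}$, $\mathrm{SR}=\{T_{\min}<B\le T_{\max}\}$ and $\mathrm{NR}=\{B>T_{\max}\}$. Their proportions are

$$\pi_{\mathrm{AR}}=\mu(T_{\min}),\qquad \pi_{\mathrm{SR}}=\mu(T_{\max})-\mu(T_{\min}),\qquad \pi_{\mathrm{NR}}=1-\mu(T_{\max}).\tag{3}$$

Statements conditional on SR presuppose $\pi_{\mathrm{SR}}>0$, as they do in [1]. By (2) we have $\mathrm{TR}=\{Y=0\}\cap\mathrm{SR}$, so for $t\in\mathcal T$ the definitions give

$$\mu^{\mathrm{SR}}(t):=P(B\le t\mid \mathrm{SR})=\frac{\mu(t)-\mu(T_{\min})}{\pi_{\mathrm{SR}}},\qquad P(Y=0\mid\mathrm{SR})=\frac{P(\mathrm{TR})}{\pi_{\mathrm{SR}}}.\tag{4}$$

All of these quantities are thus identified once $\mu$ is identified on $\mathcal T$.

## 3 Identification from the Post-Recourse Dose

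**The post-recourse dose.** Define an observable variable $M$ by the first two columns of the table below. The third column follows from (1) and (2).

| Observed event | Value of $M$ | Position of the boundary |
|---|---|---|
| $Y=1$ | $T$ | $B\le T$ |
| TR | $T+\delta_t$ | $T<B\le T_{\max}$ |
| CR | $+\infty$ | $B>T_{\max}$ |

In the first two rows $M=\max(T,B)$, by (F) in the second. In the last row both $M$ and $B$ exceed $T_{\max}$. Hence

$$\{M\le t\}=\{T\le t\}\cap\{B\le t\}\qquad\text{for every }t\in\mathcal T.\tag{5}$$

Write $F_M(t)=P(M\le t)$, $F_T(t)=P(T\le t)$ and $F_T(b^-)=P(T<b)$. Let $\nu$ be the law of $B$ given $\{Y=0\}\cap\mathrm{SR}$. It is observable, being the law of $M$ given TR.

**Recourse positivity.** We use the positivity condition of [1] in almost-sure form.

- **(A1′)** $P\big(\mathrm{SR}\cap\{F_T(B^-)=0\}\big)=0$.

The version in [1] asks for $F_T(b^-)>0$ throughout the support of $B$ given SR, which implies this one.

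**Proposition 1 (Identification by a ratio).** *Assume (1), (P) and (F).*

*(a) For every $t\in\mathcal T$ with $F_T(t)>0$,*

$$\boxed{\ \mu(t)=\frac{F_M(t)}{F_T(t)}.\ }\tag{6}$$

*(b) Under (A1′), at every other $t\in\mathcal T$ the value $\mu(t)$ is the infimum of the ratios in (a). Thus $\mu$ and all quantities in (3) and (4) are identified on the whole of $\mathcal T$, whether or not the dose has positive density at $t$.*

*(c) Under (A1′), for every $t\in\mathcal T$, the sensitive curve and its prefactor can also be written as*

$$\mu^{\mathrm{SR}}(t)=P(Y=0\mid\mathrm{SR})\int_{(T_{\min},\,t]}\frac{\nu(db)}{F_T(b^-)},\qquad \frac1{P(Y=0\mid\mathrm{SR})}=\int_{(T_{\min},\,T_{\max}]}\frac{\nu(db)}{F_T(b^-)}.\tag{7}$$

When $\nu(db)=p(b\mid\mathbf x_0,Y=0,\mathrm{SR})\,db$, the identities (7) are the two formulas of [1, Proposition 1].

*Proof.* (a) By (5) and independence, $F_M(t)=F_T(t)\,\mu(t)$.

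(b) The set $\{s\in\mathcal T:F_T(s)>0\}$ is an interval containing $T_{\max}$. Let $a$ be its left endpoint. Since $\mu$ is a distribution function, its infimum over this interval is $\mu(a)$. If $F_T(t)=0$, then $t\le a$, and $F_T(b^-)=0$ for all $b\in(t,a]$. So (A1′) gives $P(t<B\le a)=0$, that is, $\mu(t)=\mu(a)$.

(c) By (2) and independence, $P(\mathrm{TR})\,\nu(A)=P(T<B,\ B\in A)=\int_A F_T(b^-)\,d\mu(b)$ for every Borel set $A\subseteq(T_{\min},T_{\max}]$. By (A1′) the integrand is positive $d\mu$-almost everywhere on that interval. Hence $P(\mathrm{TR})>0$, and

$$\mu(t)-\mu(s)=P(\mathrm{TR})\int_{(s,\,t]}\frac{\nu(db)}{F_T(b^-)}\qquad\text{for }s\le t\text{ in }\mathcal T.\tag{8}$$

Take $s=T_{\min}$ and divide by $\pi_{\mathrm{SR}}$. By (4) this is the first identity in (7). The second is its case $t=T_{\max}$. ∎

**Full-population CADR.** Parts (a) and (b) already give the population curve. Its expression in [1, Eq. (14)] is (8) on the interval $(t,T_{\max}]$, since $\mu(T_{\max})=1-P(\mathrm{CR})$:

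$$\mu(t)=1-P(\mathrm{CR})-P(\mathrm{TR})\int_{(t,\,T_{\max}]}\frac{\nu(db)}{F_T(b^-)}.$$

**Why identification needs no weights.** In the $(T,B)$-plane, the failures with boundary at most $t$ occupy the triangle $\{T<B\le t\}$. Its slice at height $b$ has treatment probability $F_T(b^-)$. This varies with $b$, so a weighting proof corrects each slice and then integrates. The successes dosed at most $t$ occupy $\{B\le T\le t\}$. Together the two regions form the quadrant $\{T\le t,\ B\le t\}$, whose probability is a product by the definition of independence.

In a truncated sample the second region would be missing. Recourse data record it: the boundary is *left-censored* by a dose that is observed for every unit.

## 4 Learning the Curve without Weights

The auxiliary loss of [1] is built from the integral formula, and so requires an estimate of the conditional treatment distribution. The ratio suggests a loss that requires none. We now restore the covariate in the notation.

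Let $V$ be uniform on $\mathcal T$ and independent of the unit. For a measurable predictor $m$ with values in $[0,1]$, set

$$\mathcal L(m)=\mathbb E\Big[\mathbf 1\{T\le V\}\,\big(m(\mathbf X,V)-\mathbf 1\{M\le V\}\big)^2\Big].$$

Up to normalization and reversal of the axis, this is the administrative Brier score of Kvamme and Borgan [4], averaged over doses.

**Corollary 2.** *Under (1), (P) and (F),*

$$\mathcal L(m)-\mathcal L(\mu)=\mathbb E\Big[F_{T\mid\mathbf X}(V)\,\big(m(\mathbf X,V)-\mu(\mathbf X,V)\big)^2\Big].$$

*In particular, every minimizer equals $\mu$ almost everywhere on $\{(\mathbf x,t):F_{T\mid\mathbf x}(t)>0\}$.*

*Proof.* Given $\mathbf X=\mathbf x$ and $V=t$, the event $\{T\le t\}$ has probability $F_{T\mid\mathbf x}(t)$. When this is positive, (5) and (6) show that the label $\mathbf 1\{M\le t\}$ has mean $\mu(\mathbf x,t)$ given that event. The conditional squared error of $m$ therefore exceeds that of $\mu$ by $(m(\mathbf x,t)-\mu(\mathbf x,t))^2$. Multiply by $F_{T\mid\mathbf x}(t)$ and average over $(\mathbf X,V)$. ∎

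## 5 Related Work

**Recourse and truncation.** The model, the response strata, recourse positivity and the identification theorem are due to Marchese et al. [1], who draw on the truncation theory of Lynden-Bell [5] and Woodroofe [6]. Weighting by inverse selection probabilities goes back to Horvitz and Thompson [2]. Wang, Ying and Xu [3, Lemma 1] give a normalized weighting identity for left truncation with covariates, which is essentially (7). They also stress the distinction between truncated and coarsened samples that our proof exploits.

**Censoring with known limits.** The product rule for the maximum of independent variables is standard. Restricting attention to units whose known censoring limit makes their status at $t$ visible is the idea behind the reduced-sample estimate discussed by Kaplan and Meier [7]. Kvamme and Borgan [4] use the same idea to remove censoring weights from the Brier score. Our contribution is the observation (5), which shows that recourse data have this structure, and the resulting proof of the theorem of [1]. We know of no earlier proof of that theorem along these lines.

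## 6 Conclusion

Given the covariates, the distribution function of the post-recourse dose equals that of the assigned dose times the dose-response curve. Division identifies the curve wherever the first factor is positive. Recourse positivity makes the curve constant on the remaining doses.

## 7 Discussion

**Extent of the simplification.** Parts (a) and (b) prove all the identification claims without the iterated integral and change of measure on which the weighting proofs rest. Part (c) is needed only to match the formulas displayed in [1]. Its proof is the classical weighting computation, and we do not claim to have shortened that line.

**Limitations.** The argument depends on faithfulness and treatment preference just as the original does. The ratio at $t$ ignores units dosed above $t$, and its empirical version need not be monotone, so we make no claim of statistical efficiency. The loss in Section 4 gives no supervision where $F_{T\mid\mathbf x}(t)=0$. There the curve must be extended as in part (b).

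## References

[1] A. Marchese, J. Berrevoets, N. Martin and S. Verboven. Estimating continuous treatment effects with recourse data. *40th Conference on Neural Information Processing Systems*, 2026.

[2] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

[3] Y. Wang, A. Ying and R. Xu. Doubly robust estimation under covariate-induced dependent left truncation. arXiv:2208.06836, 2022.

[4] H. Kvamme and Ø. Borgan. The Brier score under administrative censoring: Problems and solutions. arXiv:1912.08581, 2019.

[5] D. Lynden-Bell. A method of allowing for known observational selection in small samples applied to 3CR quasars. *Monthly Notices of the Royal Astronomical Society*, 155(1):95–118, 1971.

[6] M. Woodroofe. Estimating a distribution function with truncated data. *The Annals of Statistics*, 13(1):163–177, 1985.

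[7] E. L. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, 53(282):457–481, 1958.
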